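# Hoffman Constants and the Number of Linear Regions of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lezeau, Walker, Cao, Bhatia and Monod attach a Hoffman constant to each tropical representation of a neural network, and use it to bound the distance from a point to the farthest linear region. We ask how tight this bound can be made by a good choice of representation. We show that the number of linear regions is an obstruction. If a scalar-valued network has $n\ge2$ inputs and $N\ge2$ linear regions, then for every representation the bound is too large, at some point, by a factor of at least $cN^{2/(n+2)}$, where $c>0$ is an absolute constant. We construct networks with at least $N$ regions for which the factor is at most $25N^{2/n}$ everywhere. The least possible factor is therefore of order $N^{2/n}$ whenever $N\le e^{n^2}$, and we show that it is of order $\sqrt N$ in the plane. For the cheaper singular-value version of the bound, the least possible factor is of order $\sqrt N$ in every fixed dimension $n\ge2$. The proofs rest on a lemma about random half-spaces that holds for an arbitrary matrix.

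## 1 Introduction

A neural network with piecewise linear activations computes a difference $f=p-q$ of two convex piecewise linear functions. In tropical notation this is a rational signomial $p\oslash q$ (Zhang et al., 2018). Lezeau et al. (2024) study three quantities attached to such an expression: its linear regions, its non-redundant monomials, and a Hoffman constant $H(p,q)$. The first two measure complexity. The third gives an upper bound on the *effective radius* $R_f(x)$, the radius of the smallest cube centered at $x$ that meets every linear region.

The effective radius depends only on $f$, whereas $H(p,q)$ depends on the pair $(p,q)$. Every function has infinitely many representations, so one might hope that some representation makes the bound nearly exact. This leads to our question.

> *How tight can the Hoffman bound be for a network with $N$ linear regions?*

The answer connects the three quantities. Multiply $H(p,q)$ by the larger of the diameters of the two Newton polytopes, and call the product $\kappa$. We show that the Hoffman bound always loses a factor of at least $\kappa$, and that $\kappa$ in turn limits the numbers of monomials and linear regions.

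**Contributions.** Throughout, $n\ge2$ is the input dimension.

- **Counting.** Each of $p$ and $q$ has at most $(C\kappa)^{n/2}$ non-redundant monomials, and $p\oslash q$ has at most $(C\kappa)^{n/2+1}$ linear regions, for an absolute constant $C$ (Corollary 8). No genericity is assumed. A direct packing argument gives the exponent $n$ for monomials, so we gain a square root.
- **Tightness.** The least possible loss lies between $cN^{2/(n+2)}$ and $25N^{2/n}$. We determine it up to absolute constants when $N\le e^{n^2}$, and for all $N$ when $n=2$ (Theorem 11). For fixed $n\ge3$ and $N\to\infty$, a gap remains between the exponents.
- **The singular-value bound.** Lezeau et al. also replace $H(p,q)$ by an upper estimate that is cheaper to compute. This version always loses a factor of at least $\sqrt N/(3(n+2))$, and the exponent $1/2$ is optimal in every dimension (Theorem 12).

Section 2 fixes notation and recalls the results we use. Section 3 contains the theorems and their proofs, and Section 4 applies them to specific networks.

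**Related Work.** Linear regions are usually counted in terms of the architecture (Montúfar et al., 2014; Serra et al., 2018), and Tran and Wang (2024) study representations with few monomials. Hoffman (1952) introduced his constant as an error bound for linear inequalities. Peña et al. (2018) gave the characterization that we use, and Chaudhry et al. (2026) give explicit bounds for systems arising from sparse regularizers. We know of no earlier bound on the number of linear regions in terms of a Hoffman constant.

The closest result in spirit is due to Dadush et al. (2025). They bound the number of non-collinear columns of a real matrix linearly in its circuit imbalance measure. That measure is unchanged when a column is negated, and the linear rate in our Theorem 12 is a phenomenon of the same kind. The Hoffman constant has no such symmetry, and we will see that a linear bound fails for it.

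Our Lemma 6 is a version of the classical argument of Dudley (1974) and Bronshteyn and Ivanov (1975) for points in convex position. We use the parametrization of Minty (1962); see Naszódi et al. (2020) for related estimates that are uniform in the dimension. Exponents of signomials need not be in convex position, and Lemma 5 is what reduces the problem to that case. Its proof moves points toward a deep point of a cone, as Dadush and Hähnle (2016) do for normal fans. In our setting the natural cones overlap, and a suitable partition has to be constructed.

## 2 Background

Inputs are measured in the $\ell^\infty$ norm and exponents in the dual $\ell^1$ norm. We write $Q=[-1,1]^n$.

### 2.1 Signomials, Cells and Linear Regions

A *signomial* is a function
$$
p(x)=\max_{a\in A}\big(c_a+\langle a,x\rangle\big),
$$
where $A\subset\mathbb R^n$ is a finite set of *exponents*. Its *min-conjugate* $\check p$ is the minimum of the same terms. Let $U_{p,a}$ be the polyhedron on which the term with exponent $a$ attains the maximum. This monomial is *non-redundant* when $U_{p,a}$ is full-dimensional.

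**Definition 1.** Let $p_1,\dots,p_k$ be signomials with exponent sets $A_1,\dots,A_k$. A *cell* is a tuple $\mathbf a=(a_1,\dots,a_k)\in A_1\times\dots\times A_k$ such that $U_{p_1,a_1}\cap\dots\cap U_{p_k,a_k}$ is full-dimensional. We identify the tuple with this polyhedron. The nonzero rows of the system of inequalities defining it form the set
$$
D(\mathbf a)=\Big(\bigcup_{r=1}^k(A_r-a_r)\Big)\setminus\{0\}.
$$

We assume throughout that some $A_r$ has at least two elements, so that every $D(\mathbf a)$ is nonempty. The cells cover $\mathbb R^n$, and every non-redundant monomial occurs in some cell.

A *linear region* of $f=p\oslash q=p-q$ is a maximal set that is the closure of a nonempty connected open set and on which $f$ is affine. Each linear region is a union of cells of $(p,q)$ carrying the same affine map, and each cell lies in exactly one region (Lezeau et al., 2024). Hence there are at most as many regions as cells. If different cells carry different affine maps, then the cells are the regions.

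### 2.2 Hoffman Constants and Margins

**Definition 2.** Let $D\subset\mathbb R^n\setminus\{0\}$ be finite. A subset $J\subseteq D$ is *surjective* if some $u\in\mathbb R^n$ satisfies $\langle u,d\rangle>0$ for all $d\in J$. Equivalently, $0\notin\operatorname{conv}J$. The set $D$ has *margin* $\varepsilon>0$ if for every surjective $J\subseteq D$ there is $\nu\in Q$ with $\langle\nu,d\rangle\ge\varepsilon$ for all $d\in J$.

Let $H(D)$ be the $\ell^\infty$ Hoffman constant of a matrix whose set of nonzero rows is $D$. Peña et al. (2018) show that
$$
\frac1{H(D)}=\min_{\varnothing\ne J\subseteq D\text{ surjective}}\operatorname{dist}_1(0,\operatorname{conv}J).\tag{1}
$$
By the minimax theorem,
$$
\operatorname{dist}_1(0,\operatorname{conv}J)=\max_{\nu\in Q}\min_{d\in J}\langle\nu,d\rangle .
$$
Thus $D$ has margin $\varepsilon$ if and only if $H(D)\le1/\varepsilon$. Subsets of $D$ inherit its margin.

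We also use the estimate of Lezeau et al. (2024)
$$
H(D)\le H_U(D):=\max_J\frac{\sqrt{|J|}}{\sigma_{\min}(J)}.\tag{2}
$$
Here $J$ ranges over the nonempty linearly independent subsets of $D$, and $\sigma_{\min}(J)$ is the least singular value of the matrix with rows $J$.

**Definition 3.** For signomials $p_1,\dots,p_k$, set
$$
H=\max_{\text{cells }\mathbf a}H(D(\mathbf a)),\qquad H_U=\max_{\text{cells }\mathbf a}H_U(D(\mathbf a)),\qquad\Lambda=\max_r\operatorname{diam}_1A_r .
$$
Their *condition number* is $\kappa=H\Lambda$, and we put $\kappa_U=H_U\Lambda$.

For $k=2$, $H$ is the constant $H(p,q)$ of Lezeau et al. Taking a singleton $J$ in (1) shows that $1\le\kappa\le\kappa_U$. Their bound on the effective radius
$$
R_f(x)=\max\{\operatorname{dist}_\infty(x,U):U\text{ a linear region of }f\}
$$
reads
$$
R_f(x)\le\rho(x):=H(p,q)\max\{p(x)-\check p(x),\ q(x)-\check q(x)\}.\tag{3}
$$

## 3 Linear Regions and the Tightness of the Hoffman Bound

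We first identify the factor lost in (3) with the condition number. We then bound the number of cells in terms of the condition number, construct examples that nearly attain the bound, and treat the singular-value estimate.

### 3.1 The Loss of the Hoffman Bound

The *loss* $\lambda(p,q)\in[0,\infty]$ is the infimum of the constants $\lambda$ such that $\rho(x)\le\lambda R_f(x)$ for all $x$.

**Proposition 4.** *Let $f=p\oslash q$, with condition number $\kappa$.*

1. *We have $\lambda(p,q)\ge\kappa$.*
2. *If $p$ and $q$ have no redundant monomials and every cell is a linear region, then $\lambda(p,q)=\kappa$.*
3. *If $r>0$ and $r\ge R_f(0)$, then $\rho(x)\ge\frac{\kappa}{4n}R_f(x)$ on at least half of the volume of $[-r,r]^n$.*

*The same statements hold with $H_U,\kappa_U$ in place of $H,\kappa$.*

*Proof.* By symmetry, we may assume that $p$ has exponents $a,a'$ whose difference $d=a-a'$ satisfies $\|d\|_1=\Lambda$. With $\gamma=c_a-c_{a'}$, we have
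$$
\rho(x)\ge H\,|\gamma+\langle d,x\rangle|,\qquad R_f(x)\le R_f(0)+\|x\|_\infty .
$$

For part 1, choose $\sigma\in\{\pm1\}^n$ with $\langle d,\sigma\rangle=\Lambda$. At $x=r\sigma$ we get $\rho(x)\ge\kappa r-H|\gamma|$ and $R_f(x)\le R_f(0)+r$. Now let $r\to\infty$.

For part 2, fix $x$ and an exponent $a$ of $p$. The polyhedron $U_{p,a}$ contains a cell, which is a linear region. It therefore contains a point $y$ with $\|x-y\|_\infty\le R_f(x)$. The function $p-c_a-\langle a,\cdot\rangle$ is $\Lambda$-Lipschitz and vanishes at $y$, so its value at $x$ is at most $\Lambda R_f(x)$. Maximizing over $a$ gives $p(x)-\check p(x)\le\Lambda R_f(x)$. The same holds for $q$, and hence $\rho\le\kappa R_f$.

For part 3, choose $j$ with $|d_j|\ge\Lambda/n$ and fix the other coordinates of $x$. The inequality $|\gamma+\langle d,x\rangle|<r|d_j|/2$ confines $x_j$ to an interval of length $r$. Thus $\rho\ge\kappa r/(2n)$ on at least half of the cube, while $R_f\le2r$ on all of it.

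Nothing in this argument uses the value of $H$, so it also applies to $H_U$. ∎

### 3.2 Thickened Half-Spaces

**Motivation.** The vectors of $D$ in an open half-space $\langle u,\cdot\rangle<0$ always form a surjective set. We would like to move the boundary outward, so that the set also contains all vectors nearly orthogonal to $u$. This fails for some $u$: take $D=\{d,-d\}$ and $u\perp d$. Such degenerate dependencies are not excluded by a small Hoffman constant, and they occur in our extremal examples. The next lemma shows that a random $u$ avoids all of them at once, however large $D$ is.

**Lemma 5.** *Let $D\subset\mathbb R^n\setminus\{0\}$ be a finite set with margin $\varepsilon$, and let $0<\eta<1$. If $u$ is uniformly distributed in $Q$, then with probability at least $(1-\eta)^n$ the set*
$$
D_u=\{d\in D:\langle u,d\rangle<\eta\varepsilon\}
$$
*is surjective.*

*Proof.* List the maximal surjective subsets of $D$ as $J_1,\dots,J_m$. Choose $\nu_i\in Q$ with $\langle\nu_i,d\rangle\ge\varepsilon$ for all $d\in J_i$. By maximality of $J_i$,
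$$
\langle\nu_i,d\rangle\le0\qquad\text{for all }d\in D\setminus J_i .
$$

For $u\in Q$, the set $P(u)=\{d\in D:\langle u,d\rangle>0\}$ is surjective. Let $\iota(u)$ be the least $i$ such that $P(u)\subseteq J_i$. Let $X_i$ be the set of $u\in Q$ that satisfy $\iota(u)=i$ and are not orthogonal to any element of $D$. The sets $X_i$ partition $Q$ up to a null set. Define homotheties
$$
T_i:Q\to Q,\qquad T_i(u)=(1-\eta)u+\eta\nu_i .
$$

Fix $u\in X_i$ and put $u'=T_i(u)$. If $d\in P(u)$, then $d\in J_i$, and so
$$
\langle u',d\rangle>\eta\varepsilon.\tag{4}
$$
If $d\notin J_i$, then $\langle u,d\rangle<0$ and $\langle\nu_i,d\rangle\le0$, so $\langle u',d\rangle<0$. Together these give
$$
P(u)\subseteq P(u')\subseteq J_i .
$$
No $J_h$ with $h<i$ contains $P(u)$, so none contains $P(u')$. Therefore $\iota(u')=i$.

It follows that the images $T_i(X_i)$ are pairwise disjoint, and their union has volume $(1-\eta)^n\operatorname{vol}Q$. Finally, (4) shows that $D_{u'}\subseteq D\setminus P(u)$. The functional $\langle-u,\cdot\rangle$ is strictly positive on this set, so $D_{u'}$ is surjective for every $u'$ in the union. ∎

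### 3.3 Counting Linear Regions

We need a bound for points in convex position with constants that are uniform in the dimension.

**Lemma 6.** *Let $m\ge1$ and $0<\delta\le1$, and let $Z\subset\mathbb R^m$ be a finite set of $\ell^1$ diameter at most $1$. Suppose that for each $z\in Z$ there is $\omega_z\in[-1,1]^m$ with*
$$
\langle\omega_z,z-z'\rangle\ge\delta\qquad\text{for all }z'\in Z\setminus\{z\}.
$$
*Then $|Z|\le2m\,(44/\delta)^{(m-1)/2}$.*

*Proof.* We may assume that $|Z|\ge2$ and, after translating, that $0\in Z$. Scaling each $\omega_z$ up, we may also assume that $\|\omega_z\|_\infty=1$. Split $Z$ into $2m$ classes according to a facet of the cube that contains $\omega_z$.

Fix a class. One coordinate of $\omega_z$ is constant on it. Write $\bar z,\bar\omega_z\in\mathbb R^l$, with $l=m-1$, for the vectors obtained by deleting that coordinate. For distinct $z,z'$ in the class, adding the two hypotheses gives
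$$
\langle\bar\omega_z-\bar\omega_{z'},\ \bar z-\bar z'\rangle\ge2\delta.\tag{5}
$$
If $l=0$, the class has at most one element. Otherwise, put
$$
y_z=\sqrt l\,\bar z+\bar\omega_z/\sqrt l ,
$$
so that $\|y_z\|_1\le2\sqrt l$. By (5) and the inequality $\|\alpha+\beta\|_2^2\ge4\langle\alpha,\beta\rangle$, we have $\|y_z-y_{z'}\|_2^2\ge8\delta$.

The open Euclidean balls of radius $\sqrt{2\delta}$ about the points $y_z$ are thus disjoint. Each contains an open cube of side $2\sqrt{2\delta/l}$. All of them lie in the $\ell^1$ ball of radius $R=(2+\sqrt2)\sqrt l$, whose volume is $(2R)^l/l!\le(2eR/l)^l$. Comparing volumes, the class has at most
$$
\left(\frac{e(2+\sqrt2)}{\sqrt{2\delta}}\right)^{l}\le\left(\frac{44}\delta\right)^{l/2}
$$
elements. ∎

We can now prove the counting theorem. The idea is to sort the cells by the values of one random linear functional on their exponents. Lemma 5 puts each group in convex position, and the functional removes one dimension.

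**Theorem 7.** *Let $p_1,\dots,p_k$ be signomials in $n\ge2$ variables, with condition number $\kappa$. Their number of cells is at most*
$$
8(n-1)\,(3\kappa)^k\,(704\,k\kappa)^{n/2-1}.
$$

*Proof.* Put $\varepsilon=1/H$, so that every $D(\mathbf a)$ has margin $\varepsilon$ and $\Lambda=\kappa\varepsilon$. Call a cell $\mathbf a$ *good for $u$* if the set
$$
\{d\in D(\mathbf a):\langle u,d\rangle<\varepsilon/2\}\tag{6}
$$
is surjective.

By Lemma 5 with $\eta=1/2$ and averaging, there is a nonzero $u\in Q$ for which at least a fraction $2^{-n}$ of the cells are good. Replacing $u$ by $u/\|u\|_\infty$ can only shrink the sets (6), so good cells stay good. After permuting coordinates, we may assume that $|u_n|=\|u\|_\infty=1$.

For each $r$, the numbers $\langle u,a\rangle$ with $a\in A_r$ lie in an interval of length $\Lambda$. Cover it by at most $2\kappa+1\le3\kappa$ disjoint half-open intervals of length $\varepsilon/2$. Put two good cells $\mathbf a,\mathbf a'$ in the same group if, for every $r$, the numbers $\langle u,a_r\rangle$ and $\langle u,a_r'\rangle$ lie in the same interval. There are at most $(3\kappa)^k$ groups.

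Fix a group and a cell $\mathbf a$ in it. For every $\mathbf a'$ in the group and every $r$,
$$
|\langle u,a_r'-a_r\rangle|<\varepsilon/2.\tag{7}
$$
So all the nonzero differences $a_r'-a_r$ belong to the surjective set (6). By the margin property, a single $\nu\in Q$ satisfies $\langle\nu,a_r'-a_r\rangle\ge\varepsilon$ for all of them. Define
$$
\omega_{\mathbf a}=-\tfrac12(\nu-\nu_nu_n\,u).
$$
Then $\omega_{\mathbf a}\in Q$, and its last coordinate vanishes. By (7),
$$
\langle\omega_{\mathbf a},a_r-a_r'\rangle\ge\tfrac12\left(\varepsilon-\tfrac\varepsilon2\right)=\tfrac\varepsilon4\qquad\text{whenever }a'_r\ne a_r.\tag{8}
$$

Let $z(\mathbf a)\in\mathbb R^{n-1}$ consist of the first $n-1$ coordinates of $(a_1+\dots+a_k)/(k\Lambda)$, and regard $\omega_{\mathbf a}$ as a vector in $\mathbb R^{n-1}$. The points $z(\mathbf a)$ form a set of $\ell^1$ diameter at most $1$. Two distinct cells differ in at least one index, so summing (8) over those indices gives
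$$
\langle\omega_{\mathbf a},\,z(\mathbf a)-z(\mathbf a')\rangle\ge\frac1{4k\kappa}
$$
for all $\mathbf a'\ne\mathbf a$ in the group. In particular, $z$ is injective on the group.

By Lemma 6 with $m=n-1$, the group has at most $2(n-1)(176k\kappa)^{n/2-1}$ cells. Multiplying by the number of groups and by $2^n=4\cdot4^{n/2-1}$ proves the theorem. ∎

**Corollary 8.** *Let $p\oslash q$ be a rational signomial in $n\ge2$ variables, with condition number $\kappa$. Suppose that $p$ and $q$ have $s$ and $t$ non-redundant monomials, and that $p\oslash q$ has $N$ linear regions. Then*
$$
s,\,t\le(6000\,\kappa)^{n/2},\qquad N\le(6000\,\kappa)^{n/2+1}.
$$
*If $n=2$, then $s,t\le24\kappa$ and $N\le72\kappa^2$.*

*Proof.* For $N$, apply Theorem 7 with $k=2$ and use $n-1\le4^{n/2-1}$.

For $s$, we may assume that $p$ has at least two monomials. Every non-redundant exponent $a$ of $p$ occurs in a cell of $(p,q)$, so the nonzero differences $a'-a$ of exponents of $p$ have margin $1/H(p,q)$. Hence the condition number of $p$ alone is at most $\kappa$, and Theorem 7 applies with $k=1$. The same argument bounds $t$. ∎

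A network with $m$ outputs is represented by $k=2m$ signomials. Theorem 7 then bounds its number of linear regions by $O_{n,m}(\kappa^{n/2+2m-1})$.

**Remark 9.** The bound on monomials is a statement about arbitrary point sets. Let $A\subset\mathbb R^n$ have $\ell^1$ diameter $1$. The coefficients $c_a=-\|a\|_2^2/2$ make every monomial non-redundant. By (1) and Corollary 8, there are therefore $a\in A$ and $J\subseteq A$ with
$$
0<\operatorname{dist}_1(a,\operatorname{conv}J)\le6000\,|A|^{-2/n}.
$$

### 3.4 Well-Conditioned Rational Signomials

For an integer $M\ge1$, let
$$
g_M(y)=\max_{0\le j\le M}\left(\frac jM\,y-\frac{j^2}{2M^2}\right).
$$
The $j$th term is the unique maximizer at $y=j/M$, so no monomial is redundant.

**Proposition 10.** *For every integer $M\ge1$, there are rational signomials in $n$ variables with the following properties. In both cases no monomial is redundant and every cell is a linear region.*

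1. *For $n\ge2$, one with $(M+1)^2$ linear regions, $\kappa\le M$ and $\kappa_U\le\sqrt2\,M$.*
2. *For $n\ge3$, one with at least $(M/9)^{n/2}$ linear regions and $\kappa\le\frac52M$.*

*Proof.* For part 1, take $p=g_M(x_1)$ and $q=g_M(x_2)$, so that $\Lambda=1$. Every pair of monomials is a cell, and different cells carry different affine maps.

Each $D(\mathbf a)$ consists of multiples of $e_1$ and $e_2$ of length at least $1/M$. A surjective subset uses only one sign on each axis. The vector of these signs witnesses the margin $1/M$, so $H\le M$. A linearly independent subset has at most two elements, and these are orthogonal. Hence $H_U\le\sqrt2M$.

For part 2, put $l=n-2$. Let $W\subset[-1,1]^l$ be a maximal set with $\|w-w'\|_2^2\ge2l/M$ for all distinct $w,w'\in W$. The Euclidean balls of radius $\sqrt{2l/M}$ about its points cover the cube. The Euclidean unit ball has volume at most $(2\pi e/l)^{l/2}$, and so
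$$
|W|\ge\left(\frac M{\pi e}\right)^{l/2}\ge\left(\frac M9\right)^{l/2}.
$$
For $w\in W$, define vectors in $\mathbb R^n$ by
$$
a_w=\left(\frac wl,\ -\frac{\|w\|_2^2}{2l},\ 0\right),\qquad\nu_w=(w,1,0).
$$
For $w'\ne w$, a direct calculation gives
$$
\langle\nu_w,a_w-a_{w'}\rangle=\frac{\|w-w'\|_2^2}{2l}\ge\frac1M.\tag{9}
$$

Take $p(x)=\max_{w\in W}\langle a_w,x\rangle$ and $q(x)=g_M(x_n)$. Then $\Lambda\le2+\frac12$. By (9), the monomial $a_w$ is the unique maximizer at $\nu_w$, so it is non-redundant. Since $p$ and $q$ depend on disjoint variables, every pair of monomials is a cell, and different cells carry different affine maps. There are thus $|W|(M+1)\ge(M/9)^{n/2}$ linear regions.

Consider a cell $\mathbf a$ whose first exponent is $a_w$, and a surjective set $J\subseteq D(\mathbf a)$. The multiples of $e_n$ in $J$ all have the same sign $\sigma\in\{\pm1\}$. By (9), the vector $-\nu_w+\sigma e_n\in Q$ has inner product at least $1/M$ with every element of $J$. Hence $H\le M$. ∎

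We can now answer the question of the introduction. For $N\ge2$, let $\lambda_n(N)$ be the infimum of $\lambda(p,q)$ over all pairs of signomials in $n$ variables such that $p\oslash q$ has at least $N$ linear regions.

**Theorem 11.** *For all $n\ge2$ and $N\ge2$,*
$$
\frac{N^{2/(n+2)}}{6000}\le\lambda_n(N)\le\min\left\{25\,N^{2/n},\ \sqrt N\right\}.
$$
*In particular, $\lambda_n(N)=\Theta(N^{2/n})$ with absolute constants throughout the range $N\le e^{n^2}$. In the plane, $\sqrt N/9\le\lambda_2(N)\le\sqrt N$ for all $N$.*

*Proof.* The lower bounds follow from Proposition 4(1) and Corollary 8.

By Proposition 4(2), the examples of Proposition 10 have loss equal to their condition number. Take $M=\lceil\sqrt N\rceil-1$ in the first example. For $n\ge3$, take $M=\lceil9N^{2/n}\rceil\le10N^{2/n}$ in the second. This gives the upper bounds.

Finally, $N^{2/n}/N^{2/(n+2)}\le N^{4/n^2}$, which is at most $e^4$ when $N\le e^{n^2}$. ∎

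### 3.5 The Singular-Value Bound

The estimate (2) ignores the signs of the rows. As a result, Lemma 5 gives a much stronger conclusion for it.

**Theorem 12.** *In the notation of Corollary 8,*
$$
s,\,t\le3(n+2)\,\kappa_U .
$$
*Consequently, the bound (3) with $H_U$ in place of $H$ has loss at least $\sqrt N/(3(n+2))$ for every representation. Conversely, for all $n\ge2$ and $N\ge2$ there is a rational signomial with at least $N$ linear regions for which this loss is at most $\sqrt{2N}$.*

*Proof.* Put $\varepsilon=1/H_U$ and $\eta=1/(n+1)$. Let $a$ be a non-redundant exponent of $p$, and let $\mathbf a$ be a cell in which it occurs. Negating rows preserves linear independence and singular values. So (2) shows that the symmetric set $E=D(\mathbf a)\cup-D(\mathbf a)$ has margin $\varepsilon$.

By Lemma 5, the set $E_u$ is surjective with probability at least $(1-\eta)^n\ge1/e$. A surjective set contains no pair $d,-d$. On this event, therefore,
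$$
|\langle u,a'-a\rangle|\ge\eta\varepsilon\qquad\text{for every other exponent }a'\text{ of }p.
$$
By averaging, some $u\in Q$ has this property for at least $s/e$ exponents $a$. The corresponding numbers $\langle u,a\rangle$ are $\eta\varepsilon$-separated and lie in an interval of length $\Lambda$. Hence
$$
s\le e\big((n+1)\kappa_U+1\big)\le3(n+2)\kappa_U,
$$
and the same holds for $t$.

The lower bound on the loss follows from $N\le st$ and Proposition 4(1). The converse follows from Propositions 10(1) and 4(2), with $M=\lceil\sqrt N\rceil-1$. ∎

## 4 Examples

The lower bounds in the first two examples hold for every tropical representation of the network, pruned or not.

**Width.** Consider a ReLU network with one hidden layer of width $m\ge n$. Suppose that its hyperplanes are in general position and its output weights are nonzero. It then has $\sum_{j\le n}\binom mj\ge(m/n)^n$ linear regions (Zaslavsky, 1975). The exact Hoffman bound and the singular-value bound lose, respectively, at least the factors
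$$
\frac1{6000}\left(\frac mn\right)^{2n/(n+2)}\qquad\text{and}\qquad\frac1{3(n+2)}\left(\frac mn\right)^{n/2}.
$$

**Depth.** Let $T(y)=\max\{0,\min\{2y,2-2y\}\}$, which is a linear combination of three ReLUs. Its $L$-fold iterate has breakpoints exactly at $j2^{-L}$ for $0\le j\le2^L$. The network
$$
f(x)=\sum_{i=1}^nT^{\circ L}(x_i)
$$
has $L$ hidden layers of width $3n$ and $(2^L+2)^n$ linear regions. All of these meet the unit cube, so $R_f(0)\le1$. Nevertheless, every representation of $f$ has loss at least $4^{Ln/(n+2)}/6000$, which is exponential in the depth.

**Exact and Approximate Constants.** Take $p(x)=\sum_i\max\{0,x_i\}$, with exponent set $\{0,1\}^n$, and $q=0$. For an exponent $a$, the vector $\nu=\mathbf 1-2a$ satisfies $\langle\nu,a'-a\rangle=\|a'-a\|_1$ for every exponent $a'$. It follows that $H=1$. On the other hand, Theorem 12 gives
$$
H_U\ge\frac{2^n}{3n(n+2)}.
$$
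The two constants therefore differ exponentially, already for a single layer with identity weights.

## 5 Discussion

The Hoffman constant of a tropical representation was introduced to locate linear regions. Once normalized by the size of the Newton polytopes, it also limits how many regions there can be. For this reason, in a fixed dimension, no choice of representation makes the resulting radius uniformly accurate for a network with many regions.

**Limitations.** For fixed $n\ge3$, we have not determined the exact growth of the number of regions as $\kappa\to\infty$. Corollary 8 and Proposition 10 place the exponent between $\max\{2,n/2\}$ and $n/2+1$.

Our lower bounds on the loss concern the worst base point and, up to a factor $4n$, half of the base points in any centered cube that meets every region. At one particular point the bound (3) can be exact. For instance, both sides vanish at the origin when all coefficients are zero. We have not tried to optimize the absolute constants.

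**Future Directions.** We conjecture that the exponent for linear regions is $\max\{2,n/2\}$ in every dimension $n\ge2$. The first open case is $n=3$. A natural first step is to decide whether the exponent $2/n$ in Remark 9 can be improved to $2/(n-1)$ for $n\ge3$, up to logarithmic factors. The paraboloid in Proposition 10 shows that no further improvement is possible.
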